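# The query cost of targeted sampling from massive block model graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler starts at one member of a community of $n$ nodes, inside a graph that is larger by a polynomial factor, and pays for every neighbor list it requests. This paper determines how many requests are needed to recover the community when average degrees are bounded. The model contains the degree-corrected stochastic block model, with any fixed number of blocks, unequal block degrees and node covariates. The optimal cost over all adaptive crawlers is $n^{\gamma+o(1)}$, where $\gamma\ge1$ is determined by a Rényi divergence between two Galton–Watson trees. If belief propagation succeeds on the limiting tree, then $O(n)$ requests suffice. If it fails and degrees are informative, then every crawler with $o(n^\gamma)$ requests reaches only $o(\sqrt n)$ members. With two blocks the boundary is explicit, and in general it is not the Kesten–Stigum bound. For a planted dense subgraph with internal degree $a$ and background degree $d\ge e^5$, the cost is linear when $a^2/d>1/e$ and polynomially superlinear when $a^2/d<1/e$.

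## 1 Introduction

Many networks can only be observed by asking for the contacts of one account at a time. When the population of interest is a small community, the feasibility of a study depends on the number of such requests. Chen, Zhang and Rohe (2020) call this problem *targeted sampling*. They analyze personalized PageRank (PPR) under the degree-corrected stochastic block model (DC-SBM), and they treat unequal node degrees and unequal block degrees as biases to be divided out. Their theory requires degrees of at least logarithmic order, and they ask whether some variant can work at bounded degree. Behind this lies a more basic question: how many requests does the best possible method need?

Existing guarantees do not answer it. The local algorithms of Spielman and Teng (2004) and Andersen, Chung and Lang (2006) are accurate when only a small fraction of the community's edges leave it. Kloumann, Ugander and Kleinberg (2017) study dense block models. The recovery theorem of Ha, Fountoulakis and Mahoney (2021) needs internal degrees of order $\sqrt{n\log n}$. Banerjee, Deka and Olvera-Cravioto (2023) treat bounded degrees, with a positive fraction of the nodes as seeds. Basu et al. (2026) count noisy neighborhood queries for two communities at logarithmic degree.

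The closest thresholds come from work in which the whole graph is observed. Montanari (2015) and Hajek, Wu and Xu (2018) show that belief propagation finds a single planted community when a signal-to-noise ratio exceeds $1/e$, which is below the value $1$ of Kesten and Stigum (1966). Their positive results have diverging degrees. Their converses cover rules that classify a node from a ball of small radius. A crawler is not such a rule, because it can pursue promising branches to any depth and can exploit cycles. Communities that are polynomially smaller than the graph are studied by Chin et al. (2025), again with the whole graph observed.

### 1.1 An illustrative example

Suppose that outsiders have $d=900$ neighbors on average. Members have $a=15$ neighbors inside the community and $b$ outside it. More than 98% of a member's edges then leave the community, and the Kesten–Stigum ratio is only $a^2/d=1/4$. Table 1 follows from Corollary 1 below.

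**Table 1.** Optimal number of queries for $a=15$ and $d=900$.

| $b$ | Mean degree of a member | Optimal cost |
|---|---|---|
| 885 | 900 | $n^{\gamma+o(1)}$ with $\gamma=1.255\ldots$ |
| 900 | 915 | $n^{\gamma+o(1)}$ with $1.18<\gamma<1.26$ |
| 860 | 875 | $\Theta(n)$ |

In the last row the two mean degrees differ by less than one standard deviation. This is enough to make the cost linear. Degree heterogeneity between blocks is therefore a resource for the sampler, and the results below measure its value.

### 1.2 Main contributions

(a) We find the best rate at which a crawler can collect members before it meets a cycle (Theorem 1). The rate depends on a single number $s_*\in(1,\infty]$.

> *With $q$ queries, the best crawler reaches $q^{1-1/s_*+o(1)}$ members of the community.*

(b) We find the cost of recovery (Theorem 3). The lower bound allows arbitrary adaptivity and unlimited computation.

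> *Up to a factor $n^{o(1)}$, recovery costs the larger of $n$ and the price of reaching the first $\sqrt n$ members.*

(c) We relate linear cost to belief propagation (Theorems 2 and 3), and we locate the boundary exactly for two blocks at finite degree (Corollary 1).

Several ingredients are borrowed. Bounding a search cost by Hölder's inequality and a Rényi quantity comes from sequential decoding (Arıkan, 1996). Aldous (1992) and Pemantle (2009) study search in trees with random labels, and moment functions like the one that defines $s_*$ are standard for branching random walks (Biggins, 1977). The birthday argument for graph queries is from Goldreich and Ron (2002). For $b=d$, the second-moment recursion in Appendix A.6 goes back to Montanari (2015) and Hajek, Wu and Xu (2018).

Section 2 defines the problem. Section 3 analyzes the limiting tree, and Section 4 treats the random graph. Section 5 discusses limitations. All proofs are in Appendix A.

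## 2 Preliminaries

### 2.1 The massive block model

Each node has a hidden type in a compact metric space $S_1\sqcup S_0$. The *target block* $\mathcal C$ consists of $n$ nodes with independent types from a law $\mu_1$ on $S_1$. The *background* consists of $N$ nodes with independent types from a law $\mu_0$ on $S_0$. Let $\kappa$ be a continuous, symmetric and strictly positive kernel. Given the types, the edges of $G$ are independent, with

$$
\mathbb P(u\sim v)=\begin{cases}\kappa(\tau_u,\tau_v)/n,&u,v\in\mathcal C,\\ \kappa(\tau_u,\tau_v)/N,&\text{otherwise.}\end{cases}
$$

Each node also has a *profile*, which is a measurable function of its type with finitely many values. It may be constant. Everything except $n$ and $N$ is fixed, and "w.h.p." means with probability tending to one as $n\to\infty$.

In the DC-SBM (Karrer and Newman, 2011), a type consists of a block $z\in\{1,\dots,K\}$, a degree parameter $\theta$ and a profile. The target is block 1, and $\kappa=\theta\theta'B_{zz'}$. We need $\theta$ bounded away from $0$ and $\infty$ and all $B_{ij}>0$, but $B$ need not be positive definite. General kernels also cover the popularity-adjusted model of Sengupta and Chen (2018).

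Let $a$ be the leading eigenvalue of the integral operator with kernel $\kappa$ on $L^2(\mu_1)$. We assume $a>1$. Then $G[\mathcal C]$ has a giant component $\mathcal G$. Let $\mathcal C^*$ be its 2-core, which is what remains after repeatedly deleting leaves. It has order $n$ nodes. We take $\mathcal C^*$ as the goal, because a tree that dangles from it cannot in general be told from a background branch. Our crawlers will also visit almost all of $\mathcal G$.

### 2.2 Crawlers and their cost

Nodes carry independent uniform names, which reveal nothing. The seed is uniform in $\mathcal C$, and initially it is the only node that has been *seen*. A *query* of a seen node returns its profile and the names of its neighbors, which become seen. A *crawler* is any adaptive, randomized rule for making queries. It may know $n$ and the model parameters.

Snowball sampling and the local PPR algorithms are crawlers. Reading the degree of every seen node, as PPR does, multiplies the expected cost by at most a constant.

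**Definition 1.** The cost $q_n(\varepsilon)$ is the least $q$ for which some crawler makes at most $q$ queries and returns a set $\hat C$ of seen nodes with

$$
\mathbb P\big(|\hat C\,\triangle\,\mathcal C^*|\le\varepsilon n\ \big|\ \text{seed}\in\mathcal G\big)\ge1-\varepsilon .
$$

## 3 Population Analysis of Crawling

At bounded degree, the population version of the graph is a tree. A node of type $\tau$ has background children that form a Poisson process of intensity $\kappa(\tau,\tau')\mu_0(d\tau')$. A target node has, in addition, target children with intensity $\kappa(\tau,\tau')\mu_1(d\tau')$.

Only the shape and the profiles can be observed. Let $\mathcal Y$ be the space of rooted, locally finite trees with profiles, and let $\mathsf T_\tau$ be the law on $\mathcal Y$ when the root has type $\tau$. Put

$$
P=\int\mathsf T_\tau\,\mu_1(d\tau),\qquad Q=\int\mathsf T_\tau\,\mu_0(d\tau).
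$$

Belief propagation computes the likelihood ratio of $P$ to $Q$ from the first $R$ levels. As $R\to\infty$, this ratio diverges with positive $P$-probability exactly when $P\not\ll Q$. In that case we say that *belief propagation succeeds*.

### 3.1 A representation of the harvest rate

Let $v_0,\dots,v_t=v$ be the path from the root to a node $v$. The *trail* of $v$ is $(y_0,\dots,y_{t-1})\in\mathcal Y^t$, where $y_i$ is the subtree of $v_i$ with the branch through $v_{i+1}$ removed. It contains everything that a crawler can learn without querying $v$. Define a finite measure on $\mathcal Y^t$ by

$$
P_t(dy)=\int\prod_{i=1}^{t-1}\kappa(\tau_{i-1},\tau_i)\prod_{i=0}^{t-1}\mathsf T_{\tau_i}(dy_i)\,\mu_1(d\tau_i).
$$

Define $Q_t$ in the same way with $\mu_0$. These measures count trails along target paths and background paths. If $P\ll Q$, then $P_t\ll Q_t$, and for $s\ge1$ we set

$$
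Z_t(s)=\int\Big(\frac{dP_t}{dQ_t}\Big)^{s}dQ_t,\qquad \Psi(s)=\lim_{t\to\infty}Z_t(s)^{1/t}.
$$

If $P\not\ll Q$, set $\Psi\equiv\infty$. Finally, let

$$
s_*=\inf\{s\ge1:\Psi(s)\le1\},\qquad \inf\emptyset=\infty .
$$

**Proposition 1.** *The limit $\Psi$ exists in $(0,\infty]$ and is lower semicontinuous. Moreover $s_*>1$, and $\Psi(s_*)\le1$ if $s_*$ is finite.*

For the DC-SBM with $K=2$, no limit in $t$ is needed. Up to bounded factors at the two ends of the path, $P_t$ and $Q_t$ are tensor powers of $P^\circ=B_{11}\int\theta^2\mathsf T_\tau\,d\mu_1$ and $Q^\circ=B_{22}\int\theta^2\mathsf T_\tau\,d\mu_0$. Hence, when $P\ll Q$,

$$
\Psi(s)=\int(dP^\circ/dQ^\circ)^s\,dQ^\circ. \tag{1}
$$

Start a crawler at a root whose type has law $\mu_1$. Let $H(q)$ be the supremum, over crawlers with at most $q$ queries, of the expected number of target nodes seen.

**Theorem 1 (Optimal harvest rate).** *There is a constant $C$ such that, as $q\to\infty$,*

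$$
q^{1-1/s_*-o(1)}\le H(q)\le C\,q^{1-1/s_*}.
$$

### 3.2 Informative degrees

Call the model *informative* if some bounded function $g$ of a node's profile and number of children has the following property. Whatever the type of the parent, $g$ has mean $0$ on a background child and mean at least $1$ on a target child.

In the DC-SBM, the joint law of these two quantities depends only on the child's block. The model is informative whenever the law for block 1 is not a linear combination of the others. In an ordinary block model, it suffices that the mean degree of the target differs from that of every other block.

**Theorem 2 (Dichotomy).** *In an informative model, either belief propagation succeeds and $s_*=\infty$, or it fails and $s_*\le2$.*

So the harvest is either $q^{1-o(1)}$ or $O(\sqrt q)$. A harvest that beats $\sqrt q$ by a power of $q$ rises above the sampling noise of $g$, and this yields a test for membership.

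## 4 Crawling in Random Graphs

Define

$$
\gamma=\max\Big\{1,\ \frac{s_*}{2(s_*-1)}\Big\},
$$

with $\gamma=1$ when $s_*=\infty$. Thus $\gamma>1$ exactly when $s_*<2$.

**Theorem 3 (Cost of targeted sampling).** *Suppose that $N\ge n^\beta$ for a fixed $\beta>2\gamma$. For every sufficiently small fixed $\varepsilon>0$, the following hold.*

*(a) $q_n(\varepsilon)=\Omega(n^\gamma)$. If $s_*\le2$, then every crawler with $o(n^\gamma)$ queries w.h.p. sees only $o(\sqrt n)$ target nodes.*

*(b) $q_n(\varepsilon)\le n^{\gamma+o(1)}$.*

*(c) If belief propagation succeeds, then $q_n(\varepsilon)=\Theta(n)$.*

*When they succeed, the crawlers in (b) and (c) return no node outside $\mathcal C^*$, and they query all but $\varepsilon n$ nodes of $\mathcal G$.*

Two remarks explain the statement.

(i) The crawler in (b) alternates between expanding and restarting. A node that is reached along two different edges is almost certainly a member. Suppose that $k$ members have been certified in this way. Harvesting slightly more than $\sqrt{n/k}$ members from each produces many more than $k$ double hits, and the crawler restarts from these. With $p=s_*/(s_*-1)$, this round costs about $k(n/k)^{p/2}$. The first round dominates if $p>2$, and the last dominates if $p<2$.

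(ii) For every $\beta>2$, the proof of (a) gives a lower bound of $n^{\min\{\gamma,\beta/2\}-o(1)}$. So when $\gamma>1$, the cost is polynomially superlinear as soon as $\beta>2$.

Now take two blocks without degree parameters or profiles. The kernel equals $a$ inside the target, $b$ between the blocks and $d$ in the background. Put

$$
\nu=\frac{a^2}{d},\qquad \Delta=a+b-d,\qquad \lambda=\nu\exp\Big(\frac{\Delta^2}{d}-\nu\Big).
$$

Here $\nu$ is the Kesten–Stigum ratio, and $\Delta$ is the gap between the mean degrees.

**Corollary 1 (Two blocks).** *Under the assumptions of Theorem 3, the following hold.*

*(a) $\gamma\le\max\{1,\log d/(2\log a)\}$, with equality if $\Delta=0$.*

*(b) Suppose that $\nu<1$ and $\lambda<1/e$, and let $u\in(0,1)$ solve $u=\lambda e^u$. Then*

$$
\gamma\ge1+\frac{\log(1/u)}{2\log a}>1 .
$$

*If also $b\le d$ and $a^3>ed$, then*

$$
\gamma\le1+\frac{\log(1/u)}{2\log\big(a\nu/(eu)\big)} .
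$$

*(c) The cost is $\Theta(n)$ if $\nu>1$ and $\Delta\ne0$. It is also $\Theta(n)$ if $\lambda>1/e$, $b\le d$ and $a^3>ed$.*

The two bounds on $\gamma-1$ in (b) have ratio tending to one as $a\to\infty$ with $\nu$ and $\lambda$ fixed.

The planted dense subgraph is the case $b=d$, in which $\lambda=a^2/d$. If $d\ge e^5$, then $\lambda>1/e$ implies $a^3>ed$. Therefore $a^2/d=1/e$ is the exact threshold for linear cost at every such degree.

## 5 Discussion

This paper identifies the query exponent of targeted sampling for every model of Section 2.1. The exponent is expressed through a divergence between laws on trees, and we have a closed form only in special cases. The factor $n^{o(1)}$ is not determined. In particular, the results do not say whether the cost is exactly linear when $s_*=2$.

Our crawlers know the model parameters, and it would be useful to learn them during the crawl. The graph is undirected and the kernel is bounded, so one-way access to a follower graph and power-law degrees are not covered.

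Finally, the background is so large that an optimal crawl sees no cycle in it. For smaller $N$, a double hit no longer certifies membership, and the exponent may change. For this reason the results do not settle Montanari's question about polynomial-time recovery of a community of linear size.

## Appendix A. Technical Proofs

Fix $L\ge2$ with $2/L\le\kappa\le L$. The arguments on the tree use only $1/L\le\kappa\le L$, which leaves room to thin the edges later. Each query reveals at most $2L$ new nodes in conditional expectation. Positive constants $c$ and $C$ may change from line to line. A set in $\mathcal Y^t$ has *depth $R$* if membership depends only on the first $R$ levels of each coordinate.

### A.1 Proof of Proposition 1 and lemmas for the tree

Write $\mathbb P_i$ and $\mathbb E_i$ when the root type has law $\mu_i$. We use the following consequence of the Mecke formula for Poisson processes.

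*Path formula.* In an expected sum over the nodes $v$ at depth $t$, the types along the path are integrated against the product of the offspring intensities. Given these types, $y_0,\dots,y_{t-1}$ and the subtree of $v$ are independent, with laws $\mathsf T_{\tau_0},\dots,\mathsf T_{\tau_t}$.

In particular, for $f\ge0$, the expected sum of $f(\text{trail of }v)$ over target nodes at depth $t$ is within a factor $L$ of $\int f\,dP_t$. The same holds under $\mathbb E_0$ for all nodes at depth $t$, with $Q_t$.

**Proof of Proposition 1.** Removing one factor of $\kappa$ gives

$$
L^{-1}P_t\otimes P_j\le P_{t+j}\le L\,P_t\otimes P_j, \tag{2}
$$

and likewise for $Q_t$. Assume $P\ll Q$, since otherwise there is nothing to prove. By (2), $P_t\ll Q_t$, and the measures $M_t=(dP_t/dQ_t)^sQ_t$ satisfy (2) with $L^{2s-1}$ in place of $L$. Their total masses are $Z_t(s)$. Fekete's lemma gives the limit and the bounds

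$$
L^{1-2s}\Psi(s)^t\le Z_t(s)\le L^{2s-1}\Psi(s)^t. \tag{3}
$$

It also gives $\Psi(s)=\sup_t(L^{1-2s}Z_t(s))^{1/t}$. Each $Z_t$ is lower semicontinuous by Fatou's lemma, so $\Psi$ is too.

The leading eigenfunction $\varphi$ on $S_1$ is bounded above and below by positive constants, because $\kappa$ is. Hence $P_t(\mathcal Y^t)\asymp a^t$ and $\Psi(1)=a>1$. The set $\{\Psi\le1\}$ is therefore closed and does not contain $1$. ∎

**Lemma 1 (A selection rule).** *Let $1<s<s_*$ and $p=s/(s-1)$. There are $t$, a set $E\subset\mathcal Y^t$ of finite depth, and numbers $A$ and $F$ such that*

$$
1<A<P_t(E)/L,\qquad L\max\{P_t(E),Q_t(E)\}<F<A^p. \tag{4}
$$

*Proof.* It suffices to find a sequence of finite-depth sets, with $t$ varying, along which $P_t(E)\to\infty$ and $Q_t(E)/P_t(E)^p\to0$. We can then take $A=P_t(E)/(2L)$.

Suppose that $P\not\ll Q$. Approximating a set with $Q$-measure zero and positive $P$-measure gives finite-depth sets $E_0$ with $P(E_0)\ge c$ and $Q(E_0)$ arbitrarily small. By (2), $E=E_0\times\mathcal Y^{t-1}$ has $P_t(E)\ge ca^t$, and we can arrange $Q_t(E)\le1$.

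Suppose now that $P\ll Q$. By lower semicontinuity, $\inf_{[1,s]}\Psi>1$. By (3), there is $t_0$ with $Z_{t_0}(r)>L^{2r-1}$ for all $r\in[1,s]$. Take a refining sequence of finite partitions of $\mathcal Y^{t_0}$ into finite-depth cells that generates the $\sigma$-field. The sums

$$
\sum_eP_{t_0}(e)^rQ_{t_0}(e)^{1-r},
$$

over cells $e$ with $P_{t_0}(e)>0$, are continuous in $r$. They increase to $Z_{t_0}(r)$ by Jensen's inequality and martingale convergence. By compactness, one partition makes the sum exceed $L^{2r-1}$ on all of $[1,s]$.

Put $\hat p_e=P_{t_0}(e)/L$ and $\hat q_e=LQ_{t_0}(e)$. For a probability vector $\pi$ on the cells, let

$$
\alpha_1(\pi)=\sum_e\pi_e\log(\hat p_e/\pi_e),\qquad \alpha_0(\pi)=\sum_e\pi_e\log(\hat q_e/\pi_e).
$$

For every $r\in[1,s]$, the Gibbs variational formula gives

$$
0<\log\sum_e\hat p_e^{\,r}\hat q_e^{\,1-r}=\max_\pi\,\big[r\alpha_1(\pi)-(r-1)\alpha_0(\pi)\big].
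$$

The bracket is affine in $r$ and concave in $\pi$. By the minimax theorem, a single $\pi$ makes it positive for all $r\in[1,s]$. The two endpoints give $\alpha_1>0$ and $\alpha_0<p\alpha_1$.

Let $E\subset\mathcal Y^{mt_0}$ be the union of the products $e_1\times\dots\times e_m$ whose empirical distribution is a fixed rounding of $\pi$. By (2) and Stirling's formula,

$$
P_{mt_0}(E)\ge e^{m\alpha_1-o(m)},\qquad Q_{mt_0}(E)\le e^{m\alpha_0+o(m)}.
$$

Letting $m\to\infty$ gives the required sequence. ∎

Given such an $E$ of depth $R$, call a node at depth $mt$ *selected* if its trail lies in $E^m$. This event does not involve the subtree of the node. Let $Y_m$ be the number of selected nodes at depth $mt$, and let $X_m$ be the number of target nodes among them.

**Lemma 2 (Growth of the selected set).** *Under (4), $\mathbb P_1(X_m\ge A^m)\ge c$ for all large $m$, and $\mathbb E_iY_m\le CF^m$ for $i=0,1$.*

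*Proof.* Cut each trail into $m$ segments of length $t$. By (2) and Fekete's lemma, $P_{mt}(E^m)\asymp A_0^m$ for some $A_0\ge P_t(E)/L>A$. Thus $\mathbb E_1X_m\asymp A_0^m$. Ignoring the constraint on the first segment shows that the mean of $X_m$ is at most $CA_0^m$ for every root type.

Consider two distinct selected target nodes at depth $mt$. For some $j<m$, they have a common ancestor $v$ at depth $jt$ and distinct ancestors $w,w'$ at depth $(j+1)t$. Ignore the constraints on segment $j+1$. What remains is that $v$ is selected, and that the two nodes are selected within the subtrees of $w$ and $w'$. These three conditions involve disjoint parts of the tree. The expected number of pairs $(w,w')$ below $v$ is bounded. Hence

$$
\mathbb E_1X_m^2\le\mathbb E_1X_m+C\sum_{j<m}A_0^{\,j}A_0^{2(m-j)}\le CA_0^{2m}.
$$

The Paley–Zygmund inequality proves the first claim.

A path leaves the target at most once. Ignore the constraint on the segment that contains its last target node. If this is segment $j+1$, the path formula and (2) bound the expected number of such selected paths by $C(LP_t(E))^j(LQ_t(E))^{m-j-1}$. Paths entirely in the target or entirely in the background contribute at most $C(LP_t(E))^m$ or $C(LQ_t(E))^m$. The sum is $O(F^m)$ because the inequality in (4) is strict. ∎

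### A.2 Proof of Theorem 1

*Lower bound.* Fix $1<s<s_*$ and apply Lemma 1. For $j=0,\dots,m-1$, query $t+R$ levels below every selected node at depth $jt$. This finds all selected nodes at depth $mt$, at expected cost $O(F^m)$. For $m=\lceil\log_Aq^{1/p}\rceil$ that cost is $o(q)$. So with probability bounded below, the crawler stays within budget and sees at least $q^{1/p}=q^{1-1/s}$ target nodes. Let $s\uparrow s_*$.

*Upper bound.* If $s_*=\infty$, use $H(q)\le1+2Lq$. Otherwise put $s=s_*$, so that $\Psi(s)\le1$. Fix a crawler with at most $q$ queries, and assume that it queries the root. The *frontier* is the set of nodes that have been seen but not queried when it stops.

Until it queries $v$, the crawler learns nothing about the subtree of $v$. So, given the observed tree, the probability that a node at depth $t$ is in the frontier is a function $f_t$ of its trail. Only $1\le t\le q$ can occur. A path from the root contains at most one frontier node, so

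$$
\sum_{t=1}^qf_t(y_0,\dots,y_{t-1})\le1\qquad\text{for all }y\in\mathcal Y^{q+1}.
$$

Integrate this against $M_{q+1}\ge L^{1-2s}M_t\otimes M_{q+1-t}$. By (3) and $\Psi(s)\le1$, we have $Z_{q+1-t}(s)\ge L^{2-4s}Z_{q+1}(s)$. Therefore

$$
\sum_t\int f_t\,dM_t\le L^{6s-3}.
$$

Now run the same crawler under $\mathbb P_0$. Its frontier has expected size at most $Lq$, so $\sum_t\int f_t\,dQ_t\le L^2q$. Hölder's inequality gives

$$
\sum_t\int f_t\,dP_t\le\Big(\sum_t\int f_t\,dM_t\Big)^{1/s}\Big(\sum_t\int f_t\,dQ_t\Big)^{1-1/s}\le Cq^{1-1/s}.
$$

Up to a factor $L$, the left side is the expected number of target nodes in the frontier.

It remains to count the queried target nodes. Track the sum of $\varphi(\tau_v)$ over the target nodes that are seen but not yet queried. Querying a target node of type $\tau$ increases this sum by $(a-1)\varphi(\tau)$ in conditional expectation. Querying a background node does not change it. Since $a>1$, the expected number of queried target nodes is at most a constant times the expected number in the frontier. ∎

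### A.3 Proof of Theorem 2

If $P\not\ll Q$, then $s_*=\infty$ by definition. We show that $s_*>2$ implies $P\not\ll Q$.

Apply Lemma 1 with $s=2$, so that $F<A^2$. Fix $j\ge1$ with $jt\ge R$. Let $D_m$ be the set of nodes at depth $(m+j)t$ whose ancestor at depth $mt$ is selected, and put $W_m=\sum_{w\in D_m}g(w)$. This is a function of the observed tree. We have $\mathbb E_i|D_m|\le CF^m$, and $D_m$ contains at least $X_{m+j}$ target nodes.

Condition on the tree and its types down to depth $(m+j)t-1$, and on the numbers of target and background children of each node at that depth. This determines $D_m$, and it leaves the terms $g(w)$ independent. The conditional variance of $W_m$ is at most $C|D_m|$. Its conditional mean is $0$ under $\mathbb P_0$ and at least $X_{m+j}$ under $\mathbb P_1$. By Chebyshev's inequality and Lemma 2,

$$
Q(W_m\ge A^m/2)\le C(F/A^2)^m\to0,\qquad P(W_m\ge A^m/2)\ge c-o(1).
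$$

Hence $P\not\ll Q$. ∎

### A.4 Lemmas for the random graph

Form $G^\infty$ from $G[\mathcal C]$ by attaching to each target node independent background branches, generated as in Section 3. All cycles of $G^\infty$ lie in $\mathcal C$.

**Lemma 3 (Coupling).**

*(a) The runs of a crawler with at most $q$ queries on $G$ and on $G^\infty$ can be coupled, with the same $G[\mathcal C]$ and the same seed, so that they differ with probability $O(q(q+n)/N)$.*

*(b) A crawl of $G^\infty$ from one or two independent uniform seeds can be coupled with a crawl of independent trees. Outside an event of probability $O(h^2/n)$, the crawls agree until more than $h$ target nodes have been seen.*

*Proof.* For (a), we may assume $q\le\sqrt N$. Condition on $G[\mathcal C]$ and its types, and expose the type of each background node when it is seen. Suppose that $j$ queries have been made and $m$ background nodes have been seen. The unseen background types are independent. They are conditioned only on the absence of $j$ edges each, so they have density $1+O(j/N)$ with respect to $\mu_0$.

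The new background neighbors of the next queried node are therefore within total variation $O((j+m+1)/N)$ of the required Poisson process. The query reveals any other new edge with a background endpoint with probability $O((m+n)/N)$. Sum over the queries, using $\mathbb Em\le Lq$.

For (b), apply the same argument to target nodes, with $n$ in place of $N$. There are at most $h$ relevant queries, each with error $O(h/n)$. Two seeds coincide with probability $1/n$. ∎

We use the following result of Bollobás, Janson and Riordan (2007, Sections 3.1 and 3.2). It applies because $\kappa$ is continuous, bounded and positive, and $a>1$.

**Stability of the giant component.** *In probability, $|\mathcal G|/n\to\rho>0$, and the second largest component of $G[\mathcal C]$ has size $o(n)$. For every $\varepsilon>0$ there is $\delta>0$ such that the following holds w.h.p. Every graph obtained from $G[\mathcal C]$ by deleting at most $\delta n$ nodes and at most $\delta n$ edges has a component that contains all but $\varepsilon n$ nodes of $\mathcal G$.*

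A forest on at most $n$ nodes can be cut into pieces of size at most $\rho n/2$ by deleting $O(1)$ nodes. Since $\mathcal G\setminus\mathcal C^*$ is a forest, stability implies $|\mathcal C^*|\ge cn$ w.h.p.

A *wave* queries every node that is currently seen. A bounded number of waves multiplies the expected cost by a constant.

**Lemma 4 (Completion).** *For all $c_1,\varepsilon>0$ there is a constant $w$ such that the following holds w.h.p. in $G^\infty$. Suppose that a crawl has seen $c_1n$ nodes of $\mathcal G$ and then makes $w$ waves. Then it has queried all but $\varepsilon n$ nodes of $\mathcal G$. The 2-core of the graph on the queried nodes is contained in $\mathcal C^*$ and misses at most $\varepsilon n$ of its nodes.*

*Proof.* Assume $\varepsilon<\rho/2$. Let $\varepsilon'<\min\{c_1,\varepsilon\}$, and take $\delta$ from stability for $\varepsilon'$. After any wave, let $U$ be the queried part of $\mathcal G$, so that $|U|\ge c_1n$.

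If $U$ has more than $\delta n$ outside neighbors in $\mathcal G$, the next wave adds them. Otherwise, delete those neighbors. The large component that remains must meet $U$, so it lies inside $U$. Hence after $\lceil1/\delta\rceil+2$ waves, the set $D=\mathcal G\setminus U$ has at most $\varepsilon'n$ nodes.

The 2-core of the queried graph equals that of $G[U]$, so it is contained in $\mathcal C^*$. The rest of $U$ is a forest, and each of its trees is joined to this 2-core by at most one edge.

At most $n/\ell$ of these trees have more than $\ell$ nodes. Delete their joining edges, the set $D$, and $O(1)$ nodes that cut them into pieces of size at most $\rho n/2$. If $1/\ell$ and $\varepsilon'$ are small, a component with all but $\varepsilon n/2$ nodes of $\mathcal G$ remains. It avoids these trees, so together they have at most $\varepsilon n/2$ nodes.

A smaller tree can meet $\mathcal C^*$ only if it has a neighbor in $D$. The squared degrees of $G[\mathcal C]$ sum to $O(n)$ w.h.p. By the Cauchy–Schwarz inequality, $D$ has at most $C\sqrt{\varepsilon'}\,n$ neighbors in $\mathcal C$. The number of missed nodes is thus at most $(\varepsilon/2+\varepsilon'+C\ell\sqrt{\varepsilon'})n$. Choose $\ell$ first and then $\varepsilon'$. ∎

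### A.5 Proof of Theorem 3

All budgets below can be taken smaller than $n^{\beta/2-c}$. By Lemma 3(a), we may work in $G^\infty$.

**Part (a).** A successful crawler sees at least $|\mathcal C^*|-\varepsilon n\ge cn$ target nodes. A crawler with $q$ queries sees at most $1+2Lq$ nodes in expectation, so $q_n(\varepsilon)=\Omega(n)$.

Let $s_*\le2$ and $q=xn^\gamma$. Theorem 1 gives $H(q)\le Cx^{1-1/s_*}\sqrt n$. By Markov's inequality and Lemma 3(b), the probability of seeing more than $\delta\sqrt n$ target nodes is at most

$$
Cx^{1-1/s_*}/\delta+C\delta^2+o(1).
$$

The seed lies in $\mathcal G$ with probability tending to $\rho>0$, so both claims follow.

For the upper bounds, it suffices to see $c_1n$ target nodes with probability arbitrarily close to one, given that the seed is in $\mathcal G$. Lemma 4 then completes the crawl, and Markov's inequality converts expected costs into fixed budgets.

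**Part (c).** Choose $\mathcal N\subset\mathcal Y$ with $Q(\mathcal N)=0<P(\mathcal N)$, and fix a small $\delta>0$. A target node of any type has, with probability at least $c$, three target children whose subtrees lie in $\mathcal N$. If the target part of the tree is infinite, its generation sizes tend to infinity almost surely, so such a node exists. Choose $t$ so that the following event has probability less than $\delta^2$: the target part is infinite, but there is no such node within depth $t$.

Approximate $\mathcal N$, in the measure $P+Q$, by a set $E$ of finite depth $R$. Let $E'$ be the set of trees that have a non-root node, at depth at most $t+1$, whose subtree lies in $E$. For background types, $\mathsf T_\tau(E')\le(t+1)L^{t+1}Q(E)$. If the approximation is close enough, the bound $\delta^2$ holds with $E$ in place of $\mathcal N$, and

$$
\mathsf T_\tau(E')\le\xi:=(4L)^{-(2t+1)}\qquad\text{for all }\tau\in S_0 .
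$$

An oriented edge $u\to v$ *passes* if the tree of non-backtracking walks that continue it from $v$ lies in $E$. A node is *flagged* if at least three of its outgoing edges pass. It is *kept* if it is within distance $t$ of a flagged node. The crawler explores the nodes that can be reached from the seed through kept nodes. To do so, it queries the ball of radius $r=t+R+2$ around each reached node.

*Coverage.* By Lemma 3(b) and the choice of $t$, the expected number of nodes of $\mathcal G$ that are not kept is at most $2\delta^2n$ for large $n$. With probability at least $1-2\delta$, there are at most $\delta n$ of them. By stability, one component of kept nodes then contains a fraction of $\mathcal G$ that tends to one as $\delta\to0$. The seed is uniform, so it lies in this component with conditional probability close to one.

*Cost.* Let $v_1,\dots,v_\ell$ be a path of kept background nodes that descends from a target node. Let $y_j$ be the subtree of $v_j$ without the branch through $v_{j+1}$. For $t<i<\ell-t$, there is a flagged node within depth $t$ in some $y_j$ with $|j-i|\le t$. At most two of its outgoing edges point upward or along the path. So one passing edge points downward inside $y_j$, and $y_j\in E'$.

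Hence at least $\ell/(2t+1)-1$ of $y_1,\dots,y_{\ell-1}$ lie in $E'$. By the path formula, the expected number of paths with this last property below a given target node is at most

$$
(2L)^\ell\,\xi^{\ell/(2t+1)-1}=2^{-\ell}/\xi .
$$

The property does not involve the subtree of $v_\ell$. Every queried background node lies at most $r$ levels below a target node or the end of such a path. The expected cost is therefore $O(n)$.

**Part (b).** Fix $1<s<s_*$, and take $p,t,R,E,A,F$ from Lemma 1. Put $C_0=1+2t\log(2L)/\log A$, and let $\eta>0$ be small. We construct a crawler of cost $n^{\max\{1,p/2\}+O(\eta)}$. Letting $\eta\to0$ and then $s\uparrow s_*$ proves the claim.

*Step 1: splitting the edges.* Let $\sigma=(\log n)^{-1/2}$, and let $J$ be a constant that exceeds the number of moves made in Step 5. The crawler colors the edges independently. An edge gets color $0$ with probability $1-\delta$. For each $i\le J$ and each orientation, it becomes an arc of color $i$ with probability $\sigma$. The other edges are ignored until the final waves.

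Let $G_0$ be the graph of color $0$. Seen from the target, it is a copy of $G^\infty$ with kernel $(1-\delta)\kappa$. Since $E$ has finite depth, (4) still holds for this kernel when the constant $\delta$ is small. By stability, for small $\delta$ the seed lies in a component of $G_0[\mathcal C]$ of linear size, with conditional probability close to one. We work on this event.

Given the types, we may treat the color-$0$ edges and all the arcs inside $\mathcal C$ as mutually independent. This changes the law by $O(\sigma/n^2)$ in total variation for each pair of nodes, and by $o(1)$ overall. Also, w.h.p. every node queried in polynomially many steps has degree at most $\log n$.

*Step 2: short lists.* Put $m=\lceil\eta\log_An\rceil$ and $r=mt+R$. Write $B(u,r)$ for a ball in $G_0$. Let $\Gamma(u)$ be the set of selected nodes at depth $mt$ from $u$, provided that

- $B(u,r)$ is a tree with at most $n^{C_0\eta}$ nodes, and
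- there are at most $n^{p\eta}$ such selected nodes.

Otherwise let $\Gamma(u)$ be empty. Computing $\Gamma(u)$ takes at most $n^{C_0\eta}$ queries.

Call $u\in\mathcal C$ *fertile* if $|\Gamma(u)\cap\mathcal C|\ge n^\eta$ and $|B(u,2r)|\le n^{C_0\eta}$. We claim that, if $C_0\eta<1/2$, then w.h.p. at least $cn$ nodes are fertile.

On the tree, $\mathbb E|B(u,2r)|\le C(2L)^{2r}=o(n^{C_0\eta})$ and $\mathbb EY_m\le CF^m=o(n^{p\eta})$. So by Lemma 2 the root is fertile with probability bounded below. By Lemma 3(b), the same holds for a uniform target node, and the events for two independent uniform nodes have covariance $o(1)$. Chebyshev's inequality proves the claim.

*Step 3: random samples.* A *$k$-sample* is a set that, given the types, $G_0$ and all colors used earlier, contains each target node independently with probability $k/n$. If $k\to\infty$ and $k\le n^{1-2C_0\eta}$, then a $k$-sample $S$ satisfies, w.h.p.,

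$$
\Big|\,\mathcal C\cap\bigcup_{u\in S}\Gamma(u)\Big|\ge ck\,n^\eta. \tag{5}
$$

Indeed, $S$ contains at least $ck$ fertile nodes w.h.p. The expected number of them that have another node of $S$ within distance $2r$ is at most $k\cdot(k/n)\cdot n^{C_0\eta}=o(k)$. The lists of the remaining ones are disjoint.

*Step 4: two moves.* The crawler maintains a list $W$. Each move queries $W$ and uses the next unused color $i$ to form a set $U$. It then replaces $W$ by $\bigcup_{u\in U}\Gamma(u)$. Thus $W$ depends only on earlier colors and earlier coin flips. Write $h=|W\cap\mathcal C|$.

**Expand.** Let $U$ be the set of heads of color-$i$ arcs that leave $W$.

Each target node is in $U$ independently, with probability at least $c\sigma h/n$. Suppose that $h\ge h_0$, where $\sigma h_0\to\infty$ and $h_0\le n^{1-2C_0\eta}$. Then $U$ contains a $c\sigma h_0$-sample. By (5), the new list w.h.p. has at least $c\sigma h_0n^\eta$ target nodes. Its total size is at most $|W|\,n^{p\eta}\log n$.

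**Restart at size $k$.** Find the nodes that receive at least two color-$i$ arcs from $W$. Give them independent uniform marks in $[0,1]$, and let $U$ consist of the $k$ with the smallest marks, or all of them if there are fewer.

Every node of $W$ is joined to the seed by edges of earlier colors. In particular, the edge from a background node of $W$ to its parent has an earlier color. So a color-$i$ arc from $W$ can enter a background node only from its parent, and it can enter a target node only from $\mathcal C$. It follows that $U\subset\mathcal C$.

Target nodes are hit twice independently, with probabilities that are uniformly of order $(\sigma h/n)^2$. Let $\omega\asymp\sigma^2h^2/n$ be the sum of these probabilities, and suppose that $1\ll k\ll\omega$. W.h.p. at most $k$ marks are below $k/(2\omega)$, so all nodes with such marks are in $U$. Hence $U$ w.h.p. contains a $ck$-sample. If $k\le n^{1-2C_0\eta}$, then (5) shows that the new list has at least $ckn^\eta$ target nodes. Its total size is at most $kn^{p\eta}$.

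*Step 5: the schedule.* Begin with the $G_0$-ball of radius $\lfloor\eta\log n/\log(2L)\rfloor$ around the seed. It has at least $c\log n$ target nodes, and w.h.p. at most $n^{\eta+o(1)}$ nodes. Since $\sigma\log n\to\infty$, one expansion gives

$$
|W\cap\mathcal C|\ge n^{z+\eta-o(1)},\qquad |W|\le n^{z+(1+p)\eta+o(1)} \tag{6}
$$

with $z=0$.

Let $\zeta=4(C_0+1)\eta$. For $z=0,\eta,2\eta,\dots$, as long as $z\le1-\zeta$, expand $\ell=\lceil(1-z)/(2\eta)\rceil$ times and then restart at size $k=\lceil n^{z+\eta}\rceil$.

Suppose that (6) holds at the start of a round. After the expansions, $h\ge n^{x-o(1)}$, where $x=z+\eta+\ell\eta$ satisfies

$$
\frac{1+z}2+\eta\le x\le\frac{1+z}2+2\eta\le1-2C_0\eta .
$$

So all the expansions are within the range of Step 4, and $\omega\ge n^{z+2\eta-o(1)}\gg k$. The restart then restores (6) with $z+\eta$ in place of $z$.

During this round, the size of the list has exponent at most

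$$
z+\frac p2(1-z)+(1+2p)\eta+o(1)\le\max\{1,p/2\}+O(\eta).
$$

A move costs $O(|W|n^{C_0\eta}\log n)$ queries, and the number of moves is bounded. So all moves succeed w.h.p., within the claimed budget.

*Step 6: reaching linear size.* The set $U$ of the last restart contains a $cn^{1-\zeta}$-sample. Take $\eta$ so small that $2C_0\zeta<1/2$. Apply Step 2 with $2\zeta$ in place of $\eta$, and call the resulting radius $r'$. W.h.p. at least $cn$ target nodes have $n^{2\zeta}$ or more target nodes within $G_0$-distance $r'$. The sample misses one of these neighborhoods with probability at most $n\exp(-cn^\zeta)$.

Querying $B(u,r')$ for all $u\in U$ therefore reveals $cn$ target nodes. The cost is at most $\sum_{u\in\mathcal C}|B(u,r')|$, which is at most $n^{1+2C_0\zeta}$ w.h.p. by Markov's inequality. Lemma 4 completes the crawl. ∎

### A.6 Proof of Corollary 1

Let $\Lambda_R$ be the likelihood ratio of the first $R$ levels, with $\Lambda_0=1$. Expectations in this proof are under $Q$. By (1), Jensen's inequality and martingale convergence,

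$$
\Psi_R(s):=a^sd^{1-s}\,\mathbb E\Lambda_R^s\ \uparrow\ \Psi(s)\qquad(s>1).
$$

This includes the case $P\not\ll Q$, because a martingale that is bounded in $L^s$ is uniformly integrable.

In particular, $\Psi(s)\ge a^sd^{1-s}$. Equality holds when $\Delta=0$, since then $P=Q$. This proves (a).

The branches at the root form a Poisson process, with intensity $aP+bQ$ for a target root and $d\cdot Q$ for a background root. Put $h=(a\Lambda_R+b-d)/d$. Then $\Lambda_{R+1}=e^{-\Delta}\prod(1+h)$, with one factor for each child. Since $d\,\mathbb Eh=\Delta$,

$$
\log\mathbb E\Lambda_{R+1}^s=d\,\mathbb E\big[(1+h)^s-1-sh\big]. \tag{7}
$$

Let $u_R=\Psi_R(2)$ and $w_R=\Psi_R(3)$. We have $d\,\mathbb Eh^2=\Delta^2/d+u_R-\nu$. So (7) with $s=2$ gives

$$
u_0=\nu,\qquad u_{R+1}=\lambda e^{u_R}. \tag{8}
$$

For $s=3$, the right side of (7) is $d\,\mathbb E[3h^2+h^3]$. If $b\le d$, then $h\le a\Lambda_R/d$, so $d\,\mathbb Eh^3\le w_R$. In that case

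$$
w_0=\nu^2/a,\qquad w_{R+1}\le(d/a^3)\,u_{R+1}^3\,e^{w_R}. \tag{9}
$$

If also $\nu\le1$ and $a^3>ed$, induction shows that $w_R\le1$ as long as $u_R\le1$.

*Part (b).* By (8), $u_R$ stays below $1$ and increases to $u$. Thus $\Psi(2)=u$ and $\Psi(1)=a$. Since $\log\Psi$ is convex,

$$
\log\Psi(s)\le(2-s)\log a+(s-1)\log u\qquad(1\le s\le2).
$$

Hence $(2-s_*)/(s_*-1)\ge\log(1/u)/\log a$. The left side equals $2(\gamma-1)$, which gives the lower bound.

Under the additional conditions, (9) gives $\Psi(3)\le eu^3/(a\nu)$. Convexity then gives

$$
\log\Psi(s)\ge\log u+(2-s)\log\frac{a\nu}{eu^2}\qquad(1\le s\le2).
$$

So $2-s_*\le\log(1/u)/\log\big(a\nu/(eu^2)\big)$, which rearranges to the upper bound.

*Part (c).* If $\Delta=0$, then $\lambda=\nu e^{-\nu}\le1/e$. So in both cases $\Delta\ne0$, and the model is informative. By Proposition 1 and Theorems 2 and 3, it suffices to show that $\Psi>1$ on $[1,2]$. If $\nu>1$, this follows from $\Psi(s)\ge a^sd^{1-s}$.

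Suppose that $\nu\le1$ and $\lambda>1/e$. Then (8) has no fixed point, so there is a last $R$ with $u_R\le1$. For this $R$ we have $w_R\le1$. For $x\in[0,1]$, define

$$
\psi_x(s)=a^sd^{1-s}\exp\big\{d\,\mathbb E[(1+xh)^s-1-sxh]\big\}.
$$

The function $y\mapsto(1+y)^s-1-sy$ is convex and nonnegative, and it vanishes at $0$. Hence $\psi_x\le\Psi_{R+1}\le\Psi$.

Since $\psi_0(2)=\nu\le1<u_{R+1}=\psi_1(2)$, we can choose $x$ with $1<\psi_x(2)^3\le a^3/(ed)$. The calculation that gave (9) shows that

$$
\psi_x(3)\le(ed/a^3)\,\psi_x(2)^3\le1<\psi_x(2).
$$

Finally, $\log\psi_x$ is convex in $s$. Therefore $\psi_x(s)\ge\psi_x(2)>1$ on $[1,2]$. ∎
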